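\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\tm}{\theta_{\min}}

\title{Who can see the communities?\\ A sharp threshold for individual-centered views of sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual with knowledge depth $L$ sees the paths of length at most $L$ that start from her. We determine exactly when such a view, or the pooled view of a prescribed group, allows the communities of the whole network to be estimated better than chance. The model is the degree-corrected block model with two symmetric communities and bounded average degree. Its degree parameters are bounded below and have a finite moment of order greater than two, and the view is assumed to have a limiting depth profile. Recovery is possible if and only if an explicit series in this profile exceeds one. It is then achieved by a polynomial-time spectral algorithm that does not need the degree parameters. Above the Kesten--Stigum threshold of the full network, this has three consequences. A single individual must see more than a critical share of the network, and we characterize when this share is zero; hubs can make it so. At the critical depth, the successful individuals are exactly those whose limiting non-backtracking centrality exceeds a cutoff. Finally, no randomly chosen group succeeds with a smaller view than one individual needs.
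\end{abstract}

\noindent\textbf{Keywords:} community detection, centrality measure, partial information, Kesten--Stigum threshold

\section{Introduction}

Members of a social network know only the part of it that lies near them. Han, Wang, Yang and Tong (2024) formalized this through the \emph{knowledge depth} $L$: an individual observes every path of length at most $L$ starting from her. They asked whether one such view reveals the communities of the entire network, and which individuals are best placed to find them. For $L=2$ and average degree much larger than $\sqrt n$, they gave consistent spectral algorithms and proposed a centrality measure motivated by their error bounds. Greater depths and the pooling of several views were among their open problems.

Most social networks have an average degree far below $\sqrt n$. When it is bounded, even an observer of the full network can only hope for an estimate positively correlated with the truth, a goal called \emph{weak recovery}. With two symmetric communities, weak recovery from the full network is possible exactly above the Kesten--Stigum threshold. This was predicted by Decelle et al.\ (2011) and proved by Mossel, Neeman and Sly (2015, 2018) and Massouli\'e (2014); see Bordenave et al.\ (2018) and Dong and McKenzie (2026) for spectral methods. Gulikers et al.\ (2017, 2018) treated the degree-corrected model of Karrer and Newman (2011), with bounded degree parameters on the algorithmic side. In this paper we find the corresponding threshold for an observer \emph{inside} the network.

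Work on partial views has so far addressed other questions. Wang et al.\ (2025) estimate latent space models from a view of depth two, Chan and Li (2023) fit low-rank models to egocentric samples, and Ke and Honorio (2021) aggregate the reports of myopic observers. Yun and Prouti\`ere (2014) and Basu et al.\ (2026) study recovery under sampling budgets, and Chiplunkar et al.\ (2018) test for clusters with sublinearly many queries. To our knowledge, no sharp weak recovery threshold was known for individual-centered views of a sparse network. The spectral theory of graphs with independent edges (Stephan and Massouli\'e, 2022) does not apply directly, because here the edges themselves decide what is observed.

This dependence changes the answer considerably. Table~\ref{tab} evaluates our criterion for a block model with average degree $3$ and community contrast $\lambda$. The full network allows recovery when $\lambda^2>1/3$. At $\lambda^2=0.5$, a survey of randomly chosen people needs the contact lists of a third of the population. One individual succeeds once her view contains about $7.6\%$ of the lists. At $\lambda^2=0.6$, any positive share is enough for her.

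\begin{table}[h]
\centering
\caption{Critical share of the population whose contact lists must be seen, for average degree $3$ and no degree correction. The values are rounded solutions of $\cC(q)=1$, with $\cC$ as in \eqref{index}; the entry $0$ is exact, by Theorem~\ref{single}.}\label{tab}
\begin{tabular}{lccc}
\toprule
$\lambda^2$ & $0.4$ & $0.5$ & $0.6$\\
\midrule
uniformly sampled respondents & $0.53$ & $0.33$ & $0.23$\\
one individual's view & $0.29$ & $0.08$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows. All of them concern the two-community model of Section~\ref{sec:setup}, under Conditions~\ref{c1} and~\ref{c2}. The last three assume that the full network is above the Kesten--Stigum threshold.
\begin{itemize}
\item We attach a closed-form index $\cC$ to the pooled view of a group whose members have arbitrary prescribed depths. Weak recovery is impossible if $\cC\le1$ and is possible in polynomial time if $\cC>1$ (Theorem~\ref{main}).
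\item For one individual we obtain the critical size of the view, and a necessary and sufficient condition for it to be zero. The condition shows exactly when hubs make arbitrarily small positive shares informative (Theorem~\ref{single}).
\item We identify the centrality that decides who succeeds at the critical depth. It is the limiting form of non-backtracking centrality, and it adds up when finitely many individuals of equal depth pool their views (Theorem~\ref{central}).
\item We show that one deep view is at least as efficient as any randomly chosen collection of views (Theorem~\ref{team}).
\end{itemize}

Two ideas drive the proofs. The first is that a path is visible exactly when it is covered by the ``knowledge radii'' of its vertices, and these radii are asymptotically independent. The threshold thus becomes a random covering problem on the integers. We solve it by the renewal structure of the uncovered set, which is classical in the continuum (Fitzsimmons et al., 1985). The second is a way to turn local information into a global estimate without bounding the extreme eigenvalues of the view. Tree estimators in the style of Evans et al.\ (2000) supply a subspace of dimension $\delta n$ that captures part of the labels. Edges held out from the view then reduce its dimension to two in $O(\log\log n)$ rounds. Sample splitting itself is standard (McSherry, 2001), and the use of a few revealed labels for local recovery was studied by Kanade et al.\ (2016); no labels are revealed here. Our impossibility proof follows the reduction to trees of Mossel, Neeman and Sly (2015).

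Section~\ref{sec:setup} defines the model and describes the local structure of a view. Section~\ref{sec:main} presents the threshold, the algorithm and the consequences for centrality, and Section~\ref{sec:disc} discusses open questions. The proofs are in the Appendix.

\section{Setup and preliminary results}\label{sec:setup}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\one$ is an indicator or the all-ones vector. Projections are orthogonal. For a measure $\mu$, put $\mu[g;E]=\int_Eg\,d\mu$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences, and $\asymp$ means equality up to such constants. The \emph{overlap} of an estimate $\hat\sigma\in\{\pm1\}^n$ of labels $\sigma\in\{\pm1\}^n$ is $\ov(\hat\sigma)=n^{-1}|\sum_v\sigma_v\hat\sigma_v|$. Its misclustering rate is $(1-\ov(\hat\sigma))/2$.

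\subsection{The partial adjacency matrix at arbitrary depths}

Each $v\in[n]$ has a uniform label $\sigma_v\in\{\pm1\}$ and a degree parameter, or weight, $\theta_v$ distributed as $\theta$. All these variables are independent. Given them, the network $G$, with adjacency matrix $A$, has independent edges with probabilities
\[
p_{uv}=\frac{\theta_u\theta_v}{n}\,(1+\lambda\sigma_u\sigma_v),\qquad 0<|\lambda|<1 .
\]
The law of $\theta$ and the contrast $\lambda$ are fixed. Taking $\theta\equiv\sqrt d$ gives the ordinary block model with average degree $d$.

\begin{cond}\label{c1}
$\theta\ge\tm>0$, and $\E\theta^{2+\alpha}<\infty$ for some $\alpha\in(0,1]$.
\end{cond}

With probability tending to one, $\sum_v\theta_v^{2+\alpha}\le Cn$, and hence $p_{\max}=\max_{u,v}p_{uv}\le n^{-c}$. We work on this event; off it, probabilities are capped at one. Put
\[
\nu=\E\theta^2,\qquad z=\nu\lambda^2 .
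\]
The Kesten--Stigum condition for the full network is $z>1$.

Individual $v$ is assigned a knowledge depth $\ell_v\in\{0,1,2,\dots\}$, where $\ell_v=0$ means that she contributes nothing. The depths may depend on $n$ and on the weights. Given the weights, they are independent of the labels and edges. Define the \emph{residual depth} and the \emph{layers}
\[
r_v=\max_{u\in[n]}\{\ell_u-\dist_G(u,v)\}\ge0,\qquad V_j=\{v:r_v=j\}.
\]
An edge is seen by someone exactly when one of its endpoints has $r_v\ge1$. The pooled view therefore has adjacency matrix
\[
B=SA+AS-SAS,\qquad S=\mathrm{diag}(\one\{r_v\ge1\}).
\]
For $\ell=(2,0,\dots,0)$ this is the matrix of Han et al.\ (2024). The vector $r$ can be computed from $B$ and $\ell$.

\begin{cond}\label{c2}
The empirical distribution $\mu_n$ of $(\theta_v,\ell_v,r_v)_{v\in[n]}$ converges weakly, in probability, to a possibly random probability measure $\mu$ on $[\tm,\infty)\times\{0,1,\dots\}^2$. Almost surely, $\mu(\ell=0)>0$.
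\end{cond}

Here the networks for different $n$ live on one probability space. By the Prokhorov and Skorokhod theorems, convergence can be arranged along a subsequence whenever the residual depth of a uniform vertex is tight. We verify the condition for a single individual at the critical depth in Theorem~\ref{central}. There $\mu$ is indeed random, since it depends on her position.

Define the \emph{volumes} $F_j$ and the \emph{depth profile} $q=(q_j)_{j\ge0}$ by
\[
F_j=\mu[\theta;\,r\ge j],\qquad q_j=\nu^{-1}\mu[\theta^2;\,r\le j].
\]
For one individual of depth $L$ in the ordinary block model, $1-q_j$ is the limiting share of the population within distance $L-1-j$ of her. The \emph{index} of the view is
\begin{equation}\label{index}
\cC(q)=\sum_{j\ge0}(1-q_j)(1+zq_j)\,z^{2j+1}\prod_{i<j}q_i^2\ \in[0,\infty].
\end{equation}
We write $\cC_y(q)$ for the same series with $z$ replaced by $y>0$. The series is always evaluated at the limiting profile.

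\subsection{Local structure of the partial network}

Fix $J\ge1$. Let $G_J$ be the subgraph of $G$ induced on $\{v:r_v\le J\}$. Give $v$ the \emph{mark} $m_v=J$ if $r_v=J$, and $m_v=\ell_v$ otherwise. Let $\mu^J$ be the distribution of $(\theta,m)$ under the restriction of $\mu$ to $\{r\le J\}$.

The tree $\mathcal T_J$ has a root $o$ with type drawn from $\mu^J$. The children of a vertex of weight $\theta$ form a Poisson process with intensity $\theta\theta'\mu^J(d\theta',dm')$. We write $\p_J$ and $\E_J$ for the resulting measure, whose total mass is at most one, and its integral. Independently of the types, labels are \emph{broadcast}: the root's label is uniform, and each child copies its parent's label with probability $(1+\lambda)/2$. Set
\begin{equation}\label{rlocal}
r(x)=\max_y\{m_y-\dist(x,y)\},
\end{equation}
and call an edge \emph{visible} if one of its endpoints has $r\ge1$.

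The first lemma says that, in the limit, the shape of the view is independent of the labels.

\begin{lem}\label{local}
Under Conditions~\ref{c1} and~\ref{c2}, the following hold.
\begin{enumerate}
\item[(i)] Formula \eqref{rlocal}, evaluated in $G_J$, gives $r_v$. Let $h$ be a bounded continuous function of a rooted ball of fixed radius, with its weights, marks and labels. Then $n^{-1}\sum_{v:r_v\le J}h(G_J,v)\to\E_Jh$ in probability.
\item[(ii)] Almost surely, $\mu(r<j\mid\theta,\ell)=\one\{\ell<j\}e^{-\theta F_{j+1}}$ for all $j\ge1$. In particular $q_0>0$.
\item[(iii)] For every $j\ge0$, $n^{-1}\sum_{v:r_v\ge j}\theta_v\sigma_v\to0$ in probability.
\end{enumerate}
\end{lem}

The index comes from the following covering problem. Let $(\rho_i)_{i\in\mathbb Z}$ be independent nonnegative integers with $\p(\rho_i\le j)=q_j$, where $q_0>0$. The edge $e_k=[k,k+1]$ is \emph{covered} if it lies in some interval $[i-\rho_i,i+\rho_i]$. Let $c_k$ be the probability that $e_0,\dots,e_{k-1}$ are all covered.

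\begin{lem}\label{cover}
\begin{enumerate}
\item[(i)] If $\cC_y(q)\le1$, then $\sup_ky^kc_k$ is bounded by a constant depending only on $y$.
\item[(ii)] If $q_J=1$ for some $J$ and $\cC_y(q)>1$, then $\limsup_k(y^kc_k)^{1/k}>1$.
\item[(iii)] If $y>1$, $0<q'_j\le q_j$ for all $j$, and $\cC_y(q)>1$, then $\cC_y(q')>1$.
\end{enumerate}
\end{lem}

In \emph{$t$-percolation} on $\mathcal T_J$, each visible edge is open independently with probability $t$, and the other edges are closed.

\begin{prop}\label{perc}
Assume Conditions~\ref{c1} and~\ref{c2}. Let $\zeta_{J,R}$ be the $\p_J$-measure of the event that $\lambda^2$-percolation connects $o$ to generation $R$.
\begin{enumerate}
\item[(i)] If $\cC(q)\le1$, then $\sup_J\zeta_{J,R}\to0$ as $R\to\infty$.
\item[(ii)] If $\cC(q)>1$, then for some $J$ and some $t<\lambda^2$,
\[
\p_J\bigl(r(o)=1\text{ and the $t$-percolation cluster of $o$ is infinite}\bigr)>0 .
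\]
\end{enumerate}
\end{prop}

\section{Community detection under partial information}\label{sec:main}

\subsection{The threshold}

\begin{thm}\label{main}
Assume Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}
\item[(i)] Let $\hat\sigma$ be any estimator, possibly randomized, based on $B$, the depths and the weights. Then $\ov(\hat\sigma)\one\{\cC(q)\le1\}\to0$ in probability.
\item[(ii)] For every $\gamma>0$ there are $c>0$ and tuning constants for which Algorithm~\ref{alg} satisfies
\[
\limsup_{n\to\infty}\p\bigl(\cC(q)>1,\ \ov(\hat\sigma)<c\bigr)\le\gamma .
\]
The algorithm runs in polynomial time and does not use the weights. If $\mu$ is not random, $c$ can be chosen independently of $\gamma$.
\end{enumerate}
\end{thm}

\begin{rmk}
(i) For nonrandom $\mu$ we may let $\gamma\to0$ slowly with $n$. An overlap bounded away from zero is then attainable with probability tending to one if and only if $\cC(q)>1$.

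(ii) If a uniformly chosen share $x<1$ of the population has depth one and the rest have depth zero, then $q=(1-x,1,1,\dots)$ and $\cC(q)=xz+x(1-x)z^2$. As $x\to1$ the index tends to $z$, which recovers the Kesten--Stigum condition. The terms with $j\ge1$ in \eqref{index} measure the benefit of deeper knowledge.
\end{rmk}

\subsection{Community detection algorithm}

Consider a rooted tree whose generation $R$ is a nonempty finite set $\partial$. For a probability vector $\omega$ on $\partial$, put
\[
\mathcal E_t(\omega)=\sum_{v,v'\in\partial}\omega(v)\omega(v')\,t^{-|v\wedge v'|},
\]
where $|v\wedge v'|$ is the generation of the last common ancestor. The \emph{capacity} is $1/\min_\omega\mathcal E_t(\omega)\le1$. Finding a minimizer is a convex quadratic program.

Algorithm~\ref{alg} holds out a few edges inside $V_1$. These edges do not influence what is observed, so they behave as fresh data. Step 2 builds a matrix $K$ such that $K\sigma$ would estimate the labels of $V_1$ if $\sigma$ were known. Since $K$ has small Frobenius norm, $K\sigma$ lies near a low-dimensional subspace, and this subspace can be found without knowing $\sigma$. Each round of Step 4 then removes most of the remaining dimensions while keeping almost all of the signal.

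\begin{algorithm}[h]
\caption{Community detection from a partial view}\label{alg}
\textbf{Input:} $B$, $\ell$, $\lambda$, and tuning constants $t,\eta,\delta,R,\xi,\kappa$.\\
Put $T=\lceil3\log\log n\rceil$, $\varepsilon_k=\eta2^{-k}$ for $1\le k\le T+1$, and $\varepsilon_{T+2}=\eta$.
\begin{algorithmic}[1]
\State Independently send each edge inside $V_1$ to at most one batch, choosing batch $k$ with probability $\varepsilon_k$. All other edges of $B$ form the \emph{training graph}. Call an edge of a batch \emph{isolated} if it meets no other edge of that batch. Let $Y_k$ be $\varepsilon_k^{-1}$ times the adjacency matrix, on $V_1$, of the isolated edges of batch $k$.
\State Define a $V_1\times[n]$ matrix $K$. Suppose the radius-$R$ ball of $u\in V_1$ in the training graph is a tree with nonempty generation $R$. Let $\capa_u$ be its capacity and $\omega_u$ the minimizer, and set $K_{uv}=\lambda^{-R}\capa_u\,\omega_u(v)$ on that generation. All other entries are zero.
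\State Let $P_0$ project onto the span of $\one$ and the left singular vectors of $K$ with singular value greater than $\delta$.
\State For $k=1,\dots,T$, let $P_k$ project onto the span of the eigenvectors of $P_{k-1}Y_kP_{k-1}$ whose eigenvalues exceed $\xi$ in absolute value.
\State Choose a unit vector $x$ in the range of $P_T$ orthogonal to $Y_{T+1}\one$, or $x=0$ if there is none. Put $y_u=\kappa^{-1}\sqrt n\,x_u\one\{\sqrt n|x_u|\le\kappa\}$.
\State Return independent signs $\hat\sigma_v$. The mean of $\hat\sigma_v$ is $y_u$ if $uv$ is an isolated edge of batch $T+2$, and zero if $v$ lies on no such edge.
\end{algorithmic}
\end{algorithm}

Keeping only isolated edges damps the noise from heavy vertices, even though their weights are unknown.

\subsection{How much one individual must see}\label{sec:single}

From now on assume $z>1$, so that $\nu>1$. The function
\[
\varphi(x)=\E[\theta(1-e^{-\theta x})]
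\]
is increasing and strictly concave, with $\varphi'(0)=\nu$. Let $F^*$ be its positive fixed point.

Suppose that $\mu(\ell=0)=1$, as for a single individual. Lemma~\ref{local}(ii) then gives
\begin{equation}\label{orbit}
F_{j+1}=\varphi^{-1}(F_j)\quad(j\ge1),\qquad q_j=\varphi'(F_{j+2})/\nu\quad(j\ge0).
\end{equation}
Since $F_j\to0$, we have $F_1<F^*$. The whole profile is thus determined by the volume $F_1$ of the people whose contact lists are seen. Write $\Psi(x)$ for the index of the profile \eqref{orbit} with $F_1=x$.

\begin{thm}\label{single}
Assume Condition~\ref{c1} and $z>1$. There is $x^*\in[0,F^*)$ such that, for $x\in[0,F^*)$, $\Psi(x)>1$ if and only if $x>x^*$. Moreover,
\[
x^*=0\quad\Longleftrightarrow\quad z^2\ge\nu\quad\text{or}\quad\E\,\theta^{\,2+2\log z/\log\nu}=\infty .
\]
In particular, if $\p(\theta>y)\asymp y^{1-\tau}$ for large $y$, with $\tau>3$, then $x^*=0$ if and only if $z\ge\nu^{\min(1,\tau-3)/2}$.
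\end{thm}

\begin{rmk}
With light tails there are two phases above the Kesten--Stigum threshold. For $1<z<\sqrt\nu$ an individual needs a definite share of the network, and for $z\ge\sqrt\nu$ any positive share suffices. Power laws with $3<\tau<4$ enlarge the second phase. Its boundary $\log z/\log\nu=(\tau-3)/2$ approaches the threshold of the full network as $\tau\downarrow3$. Uniform sampling has no such phase, since its index tends to zero with the sampled share.
\end{rmk}

\subsection{Centrality measure}

The neighborhoods in $G$ of finitely many fixed individuals $i$ converge to independent branching processes, built like $\mathcal T_J$ from the law of $\theta$ and without marks. We couple the networks so that this convergence is almost sure. Define
\[
W_i=\lim_{k\to\infty}\nu^{-k}\,(\text{total weight of generation $k$ in the tree of $i$}),
\]
the limit of a nonnegative martingale. It measures the growth of non-backtracking walks from $i$, and is the tree version of the non-backtracking centrality of Martin et al.\ (2014).

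\begin{thm}\label{central}
Assume Condition~\ref{c1} and $z>1$. Let a fixed finite set $I$ of individuals have depth $L$ and all others depth zero. Let $n\to\infty$ along a sequence with $\nu^L/n\to\Lambda\in(0,\infty)$. Then Condition~\ref{c2} holds, and almost surely
\[
\cC(q)>1\quad\Longleftrightarrow\quad\Lambda\sum_{i\in I}W_i>w^*,\qquad\text{where}\quad w^*=(\nu-1)\lim_{j\to\infty}\nu^j\varphi^{-j}(x^*)<\infty .
\]
Here $\varphi^{-j}$ is the $j$th iterate of $\varphi^{-1}$, and $w^*=0$ if and only if $x^*=0$.
\end{thm}

At this depth, individual $i$ can therefore recover the communities exactly when $W_i>w^*/\Lambda$. Her degree matters only through $W_i$, which is $\nu^{-1}$ times the sum of her friends' centralities computed without her. This gives a precise form, for sparse networks, to the observation of Han et al.\ (2024) that the identity of one's friends can matter more than their number. When $w^*>0$, views are also complementary: two individuals who can each do no better than chance may succeed together. That a martingale limit governs the later growth of a neighborhood is well known (Barbour and Reinert, 2013). What is new is the cutoff for inference.

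Our last result compares one deep view with many shallower ones.

\begin{thm}\label{team}
Assume Conditions~\ref{c1} and~\ref{c2} and $z>1$. Suppose that $\ell$ and $\theta$ are independent under $\mu$, as when the depths are assigned at random. If $\cC(q)>1$, then $F_1>x^*$.
\end{thm}

So whenever a randomly chosen group with volume $F_1<F^*$ succeeds, one individual with a view of the same volume succeeds too.

\section{Discussion}\label{sec:disc}

In the sparse two-community model, the depth profile alone decides whether a view carries global information, and there is no gap between statistical and polynomial-time feasibility. These results complement those of Han et al.\ (2024), which allow more communities and give consistency at depth two but require much denser networks.

We leave four questions open. (1) What is the optimal overlap when $\cC(q)>1$? Our algorithm is designed to reach the threshold, and the overlap we prove for it is small. (2) What replaces \eqref{index} for more communities, or for communities with unequal average degrees? (3) How far below $x^*$ can an observer go if she chooses whom to ask next from what she has already seen? (4) What happens when $\E\theta^2=\infty$?

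\appendix
\section*{Appendix}

Section~\ref{app:facts} states the published results we use. Sections~\ref{app:two} and~\ref{app:three} contain the proofs.

\section{Established results}\label{app:facts}

\begin{fact}[Bollob\'as et al., 2007; van der Hofstad, 2024, Chapter 3]\label{f1}
Take at most $n$ vertices with deterministic types $(\theta_v,\sigma_v,m_v)$, where $m_v$ lies in a fixed finite set and $\sum\theta_v^{2+\alpha}\le Cn$. Suppose that $n^{-1}\sum_v\delta_{(\theta_v,\sigma_v,m_v)}$ converges weakly to $\pi$. Join pairs independently with probabilities $p_{uv}$. Then the marked graph converges locally in probability to the branching process with root measure $\pi$ and Poisson offspring of intensity $\theta\theta'(1+\lambda\sigma\sigma')\pi(d\theta',d\sigma',dm')$.
\end{fact}

Local convergence persists if edges receive independent random marks. By uniform integrability, it also extends to functions bounded by a constant times the root's weight.

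\begin{fact}[Abbe and Boix-Adser\`a, 2020, Section 4.1; see also Evans et al., 2000]\label{f2}
For broadcast labels on a finite tree with root $o$ and generation $\partial$, the quantity $\E[\E(\sigma_o\mid\sigma_\partial)^2]$ is at most the probability that percolation with parameter $\lambda^2$ connects $o$ to $\partial$.
\end{fact}

\begin{fact}[Lyons, 1992]\label{f3}
On a finite tree, percolation with parameter $t$ connects $o$ to $\partial$ with probability at most $2/\min_\omega\mathcal E_t(\omega)$.
\end{fact}

We also use three textbook results. A branching process with finitely many types and an irreducible mean matrix of spectral radius greater than one survives with positive probability. For a vector-valued function $f$ of independent Bernoulli$(\pi_g)$ variables, the Efron--Stein inequality gives $\E\|f-\E f\|^2\le\sum_g\pi_g\E\|f|_{g=1}-f|_{g=0}\|^2$. For independent centered $X_i$ and $1\le p\le2$, the von Bahr--Esseen inequality gives $\E|\sum X_i|^p\le2\sum\E|X_i|^p$.

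\section{Proofs of the results in Section~\ref{sec:setup}}\label{app:two}

\subsection{Proof of Lemma~\ref{local}}

Condition on the weights, labels and depths, and reveal the layers in decreasing order. The layer $V_j$ consists of the vertices outside the higher layers that have $\ell_v=j$ or a neighbor in $V_{j+1}$. After examining all pairs that touch $\bigcup_{j>J}V_j$, we know the vertex set of $G_J$ and its marks. No pair inside $G_J$ has been examined. These pairs are therefore still independent, with probabilities $p_{uv}$.

The function $r$ changes by at most one along an edge, and $r_y\ge m_y$. So $r_v$ is at least the value in \eqref{rlocal}. Conversely, follow a geodesic from $v$ to a vertex attaining the maximum that defines $r_v$. At each step $r$ increases by exactly one. Stop on reaching $V_J$ or the end of the geodesic. The vertex $y$ reached satisfies $r_v=m_y-\dist_{G_J}(v,y)$, which proves \eqref{rlocal}.

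Let $\hat\mu_n$ be the empirical distribution of $(\theta_v,\sigma_v,\ell_v,r_v)$. For a measure $\hat\mu$ on these variables, let $\Phi_h(\hat\mu)$ be the integral of $h$ over the tree of Fact~\ref{f1}, where $\pi$ is the distribution of $(\theta,\sigma,m)$ on $\{r\le J\}$. The possible $\pi$ with bounded moment of order $2+\alpha$ form a compact set, on which this integral is continuous. Applying Fact~\ref{f1} conditionally, along subsequences, gives
\begin{equation}\label{lw}
n^{-1}\sum_{v:r_v\le J}h(G_J,v)-\Phi_h(\hat\mu_n)\to0\quad\text{in probability}.
\end{equation}

Let $\hat\mu$ be any subsequential limit in distribution of $\hat\mu_n$. Under $\hat\mu$, the label is uniform and independent of $(\theta,\ell)$, by the law of large numbers. Put $M_j=\hat\mu[\theta\sigma;r\ge j]$. By \eqref{lw}, the root's variables $(\theta,\sigma,m,r)$ in the tree have the same distribution as under $\hat\mu$ restricted to $\{r\le J\}$.

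For $1\le j\le J$, the root has $r<j$ exactly when its mark is less than $j$ and no child has residual depth greater than $j$ within its own subtree. The number of such children is Poisson with mean $\theta\,\hat\mu[\theta'(1+\lambda\sigma\sigma');\,j<r'\le J]$. The mark is less than $j$ exactly on $\{\ell<j,r<J\}$, where it equals $\ell$. Letting $J\to\infty$, we obtain
\begin{equation}\label{selfcons}
\hat\mu(r<j\mid\theta,\sigma,\ell)=\one\{\ell<j\}\exp\{-\theta(F_{j+1}+\lambda\sigma M_{j+1})\}.
\end{equation}

Let $\psi(x)=1-e^{-x}$. Since $\psi(x)/x$ decreases, for $|b|\le a$ and $a>0$ we have
\[
|\psi(a+b)-\psi(a-b)|\le\frac{|b|}{a}\bigl(\psi(a+b)+\psi(a-b)\bigr).
\]
Take $a=\theta F_{j+1}$ and $b=\theta\lambda M_{j+1}$, multiply by $\theta\one\{\ell<j\}/2$, and integrate. By \eqref{selfcons},
\[
|M_j|\le|\lambda|\,\frac{|M_{j+1}|}{F_{j+1}}\,F_j\quad\text{if }F_{j+1}>0,\qquad M_j=0\quad\text{if }F_{j+1}=0 .
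\]
Since $|M_k|\le F_k$ and $|\lambda|<1$, iteration gives $M_j=0$ for all $j\ge1$. Also $M_0=0$. This proves (iii), and \eqref{selfcons} becomes (ii).

It follows that the label is uniform and independent of $(\theta,\ell,r)$ under every limit point. Hence $\hat\mu_n$ converges in probability to the product of $\mu$ and the uniform law. For this product, the tree of Fact~\ref{f1} is $\mathcal T_J$ with broadcast labels, so (i) follows from \eqref{lw}. \qed

\subsection{Proof of Lemma~\ref{cover}}

Put $U_0=1$, $U_k=\prod_{i=1}^kq_{\min(i-1,k-i)}$ and $\Delta_k=U_{k-1}-U_k\ge0$. Then $U_{2j}=\prod_{i<j}q_i^2$ and $U_{2j+1}=q_jU_{2j}$, so
\begin{equation}\label{delta}
\cC_y(q)=\sum_{k\ge1}\Delta_ky^k .
\end{equation}
The edge $e_0$ is uncovered exactly when $\rho_i\le-i$ for $i\le0$ and $\rho_i\le i-1$ for $i\ge1$. This event has probability $U_\infty=\prod_jq_j^2$. In the same way, $e_0$ and $e_k$ are both uncovered with probability $U_\infty U_k$.

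Suppose $U_\infty>0$. Let $g_k$ be the probability that $e_1,\dots,e_k$ are covered, given that $e_0$ is not, with $g_0=1$. Given that $e_0$ and $e_i$ are uncovered, edges to the right of $e_i$ can be covered only from sites $i+h$ with $h\ge1$. Their radii are independent and conditioned only on $\rho_{i+h}\le h-1$. Decomposing according to the last uncovered edge among $e_0,\dots,e_k$ therefore gives $1=\sum_{i=0}^kU_ig_{k-i}$. Subtracting consecutive identities,
\begin{equation}\label{renew}
g_k=\sum_{i=1}^k\Delta_ig_{k-i}\qquad(k\ge1).
\end{equation}
By the ergodic theorem there is almost surely an uncovered edge to the left of $e_0$. Decomposing according to the nearest one gives
\begin{equation}\label{stat}
c_k=U_\infty\sum_{i\ge k}g_i .
\end{equation}

(i) The claim is trivial for $y\le1$. If $y>1$, then $1-U_\infty=\sum\Delta_k\le1/y$ by \eqref{delta}, so $U_\infty>0$. Induction in \eqref{renew} gives $y^kg_k\le1$. Then \eqref{stat} gives $y^kc_k\le y/(y-1)$.

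(ii) Here $U_\infty>0$ and \eqref{delta} is a polynomial. Choose $y'<y$ with $\cC_{y'}(q)>1$. By \eqref{renew}, the sum $\Gamma=\sum_kg_ky'^k$ satisfies $\Gamma=1+\cC_{y'}(q)\Gamma$, so it is infinite. Hence $\limsup g_k^{1/k}\ge1/y'$. Since $c_k\ge U_\infty g_k$, the claim follows.

(iii) Summation by parts gives
\[
\sum_{k=1}^N\Delta_ky^k=1-U_Ny^N+(y-1)\sum_{k=0}^{N-1}U_ky^k .
\]
So $\cC_y(q)>1$ if and only if $(y-1)\sum_{k<N}y^{k-N}U_k/U_N>1$ for some $N$. Each $U_k/U_N$ is the reciprocal of a product of entries of $q$, and it cannot decrease when $q$ decreases. \qed

\subsection{Proof of Proposition~\ref{perc}}

Consider a path $o=x_0,x_1,\dots,x_k$ in $\mathcal T_J$. Delete its edges, and let $\rho_i$ be the residual depth of $x_i$ within its remaining component. Then $r(x_i)=\max_h(\rho_h-|i-h|)$. The path is therefore visible exactly when the intervals $[i-\rho_i,i+\rho_i]$, $0\le i\le k$, cover $[0,k]$.

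By the Mecke formula for Poisson processes, when we sum over paths these components are independent copies of the tree started from the types of the $x_i$. By Lemma~\ref{local}(i), the pair $(\theta_o,r(o))$ has distribution $\mu$ restricted to $\{r\le J\}$. Let $Z_k$ count the vertices of generation $k$ in the $t$-percolation cluster of $o$. For $k\ge1$ we obtain
\begin{equation}\label{mecke}
\E_JZ_k=t^k\int\theta_0\,\theta_1^2\cdots\theta_{k-1}^2\,\theta_k\ \one\{[0,k]\text{ is covered}\}\prod_{i=0}^k\one\{\rho_i\le J\}\,\mu(d\theta_i,d\rho_i),
\end{equation}
where $\mu$ stands for its $(\theta,r)$-marginal.

(i) Take $t=\lambda^2$. Use $\theta\le\theta^2/\tm$ at both ends of the path and drop the restrictions $\rho_i\le J$. This gives $\E_JZ_k\le\nu\tm^{-2}z^kc_k$, which is bounded uniformly in $J$ and $k$ by Lemma~\ref{cover}(i).

Let $N_k$ count the visible edges leading from generation $k$ of the cluster to generation $k+1$. Then $\E_JN_k=\lambda^{-2}\E_JZ_{k+1}\le C$. Given the tree and the percolation down to generation $k$, we have $Z_{k+1}=0$ with probability $(1-\lambda^2)^{N_k}$. For $k<R$ and any $h\ge1$, Markov's inequality therefore gives
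\[
\p_J(Z_k>0,\ Z_{k+1}=0)\ge(1-\lambda^2)^h\,(\zeta_{J,R}-C/h).
\]
These $R$ events are disjoint, so $\zeta_{J,R}\le C/h+(1-\lambda^2)^{-h}/R$. Let $R\to\infty$ and then $h\to\infty$.

(ii) Put $q^J_j=\min(1,q_j/q_J)$. Substitution in \eqref{index} gives
\[
\cC_{zq_J}(q^J)=\sum_{j<J}(q_J-q_j)(1+zq_j)z^{2j+1}\prod_{i<j}q_i^2,
\]
which increases to $\cC(q)$ as $J\to\infty$. Take the least $J$ for which it exceeds one. Then $J\ge1$ and $q_J>q_{J-1}$, so $\mu(r=J)>0$. By continuity, choose $t<\lambda^2$ such that $y=t\nu q_J$ satisfies $\cC_y(q^J)>1$.

In \eqref{mecke}, keep only the part with $\rho_0=\rho_k=J$. Two such end intervals cover every edge of $[0,k]$ that an interval of radius at most $J$ centered outside $(0,k)$ could cover. Hence $\E_J[Z_k;r(o)=J]\ge c\,y^kc^J_k$, where $c_k^J$ is the covering probability for $q^J$. By Lemma~\ref{cover}(ii), this expectation grows exponentially along a subsequence.

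We next show that the cluster is a branching process with finitely many types. Let $\rho(x)$ be the residual depth of $x$ within its own subtree. Then
\[
\rho(x)=\max\Bigl\{m_x,\max_{x'\text{ a child of }x}\rho(x')-1\Bigr\},\qquad r(x')=\max\{\rho(x'),r(x)-1\}
\]
for each child $x'$ of $x$. The subtrees of the children of a vertex of weight $\theta$ form a Poisson process with intensity $\theta Q$, for one fixed finite measure $Q$. Given the weight and mark of $x$ and the values $\rho(x')$, these subtrees are therefore independent, with laws $Q(\cdot\mid\rho=\rho(x'))$. Further conditioning on $\rho(x)$ changes nothing, by the first identity. From generation one onward, the cluster is thus a branching process with types $(\rho,r)\in\{0,\dots,J\}^2$. Its mean matrix is finite because $\nu<\infty$.

Exponential growth forces some reachable irreducible class of types to have spectral radius greater than one. So, with positive measure, the root has mark $J$ and an infinite cluster.

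If $J=1$ we are done. Otherwise, the following event has positive measure, because $\mu(r=0)>0$. Each of the generations $0,\dots,J-2$ consists of one vertex of mark zero; generation $J-1$ consists of one vertex of mark $J$, whose cluster within its own subtree is infinite; and the $J-1$ connecting edges, which are visible, are open. On this event $r(o)=1$ and the cluster of $o$ is infinite. \qed

\section{Proofs of the results in Section~\ref{sec:main}}\label{app:three}

\subsection{Proof of Theorem~\ref{main}(i)}

Let $\mathcal D=(B,\ell,\theta)$. Call a pair \emph{observed} if one of its ends has $r\ge1$. Every network that agrees with $B$ on the observed pairs produces the same view. The likelihood of $B$ is therefore the product of $p_{uv}^{B_{uv}}(1-p_{uv})^{1-B_{uv}}$ over the observed pairs.

Fix $R$ and let $u$ be a uniform vertex. By Lemma~\ref{local}(i) with $J$ large, the radius-$R$ ball $\mathcal B$ of $u$ in the view is a tree with probability tending to one. Its size and weights are tight. Let $\mathcal I$ be the set of its vertices at distance less than $R$ from $u$. Given $\mathcal D$ and the labels outside $\mathcal I$, the law of $\sigma_{\mathcal I}$ is proportional to
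\[
\prod_{xy\text{ an edge of }\mathcal B}(1+\lambda\sigma_x\sigma_y)\ \times\prod_{\substack{xy\text{ an observed non-edge}\\ \text{touching }\mathcal I}}(1-p_{xy}).
\]
The observed partners of $x$ are either all vertices or those with $r\ge1$. As $\sigma_{\mathcal I}$ varies, the logarithm of the second product therefore varies by at most
\[
C\sum_{x\in\mathcal I}\theta_x\Bigl(\frac1n\Bigl|\sum_y\theta_y\sigma_y\Bigr|+\frac1n\Bigl|\sum_{y:r_y\ge1}\theta_y\sigma_y\Bigr|+p_{\max}\Bigr)+C|\mathcal B|^2p_{\max}.
\]
This tends to zero in probability by Lemma~\ref{local}(iii). Hence $\E(\sigma_u\mid\mathcal D,\sigma_{\mathcal I^c})-f_u\to0$ in $L^1$. Here $f_u$ is the posterior mean of the root given generation $R$ for broadcast labels on $\mathcal B$, and $f_u=0$ if $\mathcal B$ is not a tree.

A second uniform vertex lies outside $\mathcal I$ with probability tending to one. It follows that
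\[
\E(\ov(\hat\sigma)^2\mid\mathcal D)\le\frac1{n^2}\sum_{u,v}|\E(\sigma_u\sigma_v\mid\mathcal D)|\le\frac1n\sum_u\E(|f_u|\mid\mathcal D)+o(1),
\]
where the last term tends to zero in $L^1$. If $r_u\le J-R$, then $\mathcal B$ lies in $G_J$. Multiply by $g(\mu_n)$, where $g$ is continuous with values in $[0,1]$, and note that $\mu_n$ is a function of $\mathcal D$. Lemma~\ref{local}(i), Fact~\ref{f2} and the Cauchy--Schwarz inequality give
\[
\limsup_n\E[g(\mu)\,\ov(\hat\sigma)^2]\le\E\bigl[g(\mu)\bigl(\zeta_{J,R}^{1/2}+\mu(r>J-R)\bigr)\bigr].
\]
By approximation in $L^1$, this holds also for $g=\one\{\cC(q)\le1\}$. Let $J\to\infty$ and then $R\to\infty$. The right side tends to zero by Proposition~\ref{perc}(i). \qed

\subsection{Proof of Theorem~\ref{main}(ii)}

Define vectors on $V_1$ and a matrix by
\[
a=(\theta_u)_{u\in V_1},\qquad b=(\theta_u\sigma_u)_{u\in V_1},\qquad M=\frac{aa^\top+\lambda bb^\top}{n}=(p_{uv})_{u,v\in V_1}.
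\]
For a projection $P$, let $s(P)$ be the smaller singular value of the two-column matrix $n^{-1/2}P[a\ b]$. Lemma~\ref{local}(iii) gives $\langle b,\one\rangle=o_p(n)$.

By Proposition~\ref{perc}(ii) and monotonicity in the percolation parameter, we can choose $t'<\lambda^2$ and $p^*>0$ such that the event
\[
\Omega=\Bigl\{\sup_J\p_J\bigl(r(o)=1,\text{ the $t'$-cluster of $o$ is infinite}\bigr)>p^*\Bigr\}
\]
satisfies $\p(\{\cC(q)>1\}\setminus\Omega)\le\gamma/2$. If $\mu$ is not random, this choice does not depend on $\gamma$. Fix
\[
t\in(t',\lambda^2),\qquad s=\tm p^*/8,\qquad\xi=|\lambda|s^2/4 .
\]
We will choose $\kappa,\eta,\delta,R$ in this order, always with $(1-2\eta)t\ge t'$. Constants $c,C$ in the three lemmas below may depend on $p^*$, but not on these four parameters.

\begin{lem}\label{init}
If $\delta$ is small enough and $R$ is then large enough, the following hold on $\Omega$, outside an event of probability tending to zero:
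\[
|V_1|\ge p^*n/2,\qquad\rank(P_0)\le\delta n,\qquad s(P_0)\ge s .
\]
\end{lem}

\begin{proof}
The first claim holds because $\mu(r=1)>p^*$ on $\Omega$. The diagonal terms of the energy give $\|\omega_u\|^2\le t^R/\capa_u$. Hence $\|K\|_F^2\le n(t/\lambda^2)^R$, and
\[
\rank(P_0)\le1+n\delta^{-2}(t/\lambda^2)^R\le\delta n
\]
for large $R$ and $n$. The vector $f=K\sigma$ satisfies $\|f-P_0f\|\le\delta\sqrt n$.

Put $\capa_u=0$ when row $u$ of $K$ vanishes. Each $f_u$ is a local function bounded by $|\lambda|^{-R}$. For broadcast labels on a fixed tree, $\E\sigma_v\sigma_{v'}=\lambda^{\dist(v,v')}$. Therefore
\[
\E f_u=0,\qquad\E\sigma_uf_u=\capa_u,\qquad\E f_u^2=\capa_u^2\,\mathcal E_{\lambda^2}(\omega_u)\le\capa_u\le1 .
\]
Lemma~\ref{local}(i), with $J>R$, now gives
\[
\|f\|^2\le n+o_p(n),\qquad\langle f,a\rangle=o_p(n),\qquad\langle f,b\rangle=\sum_{u\in V_1}\theta_u\capa_u+o_p(n).
\]

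Holding out edges and then percolating with parameter $t$ dominates $t'$-percolation on the view, and hence on its restriction to any $G_J$. By Fact~\ref{f3} and Lemma~\ref{local}(i), we have $\sum_{u\in V_1}\capa_u\ge p^*n/2-o_p(n)$ on $\Omega$.

Consider the $2\times2$ matrix $n^{-1}[\one\ \,P_0f]^\top[a\ b]$. Its diagonal entries are at least $\tm p^*/2-C\delta-o_p(1)$. Its other entries are at most $C\delta+o_p(1)$ in absolute value. For small $\delta$, its smaller singular value is therefore at least $\tm p^*/4$. The matrix $n^{-1/2}[\one\ \,P_0f]$ has norm at most $2$, and its columns lie in the range of $P_0$. Hence $s(P_0)\ge\tm p^*/8$.
\end{proof}

Let $\mathcal F_k$ be generated by the weights, labels, depths, residual depths, the training graph and batches $1,\dots,k$. With probability tending to one,
\begin{equation}\label{regular}
G\text{ has maximum degree at most }n^{3/4},\qquad\sum_{uv\text{ an edge of }G}p_{uv}^2\le n^{-c}.
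\end{equation}
The first bound follows from Chernoff's inequality, since expected degrees are $O(\sqrt n)$. The second follows from Markov's inequality and $\sum_{u,v}p_{uv}^3\le Cp_{\max}$.

\begin{lem}\label{match}
Let $1\le k\le T+2$ and let $n$ be large. Suppose that $|V_1|\ge p^*n/2$ and that the edges revealed in $\mathcal F_{k-1}$ obey the bounds in \eqref{regular}. Write
\[
Y_k=M+D_k+N_k,\qquad D_k=\E(Y_k\mid\mathcal F_{k-1})-M .
\]
Then $\|D_k\|_F^2\le C\varepsilon_k^\alpha$. Moreover, for an $\mathcal F_{k-1}$-measurable projection $P$ of rank $h$ and an $\mathcal F_{k-1}$-measurable vector $x$,
\[
\E(\|PN_kP\|_F^2\mid\mathcal F_{k-1})\le\frac{Ch^2}{\varepsilon_k^3n},\qquad\E(\|PN_kx\|^2\mid\mathcal F_{k-1})\le\frac{Ch\|x\|^2}{\varepsilon_k^3n}.
\]
\end{lem}

\begin{proof}
Write $\varepsilon=\varepsilon_k\ge(\log n)^{-3}$ and condition on $\mathcal F_{k-1}$. The exploration in the proof of Lemma~\ref{local}, with $J=1$, determines $r$ without examining any pair inside $V_1$. Such pairs $e$ therefore belong to batch $k$ independently, with probabilities $\pi_e$. We have $\pi_e=0$ if $e$ has already been revealed as an edge. Otherwise $\varepsilon p_e\le\pi_e\le\varepsilon p_e/(1-p_e)$.

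Put $d_u=\sum_v\pi_{uv}$. Every $u\in V_1$ has at least $p^*n/4$ unrevealed partners in $V_1$, so
\[
c\,\varepsilon\theta_u\le d_u\le C\varepsilon\theta_u,\qquad\pi_{uv}\le\frac{Cd_ud_v}{\varepsilon n}.
\]
For $e=uv$, let $\chi_e$ be the probability that no other pair meeting $e$ is in the batch. Then $1-d_u-d_v\le\chi_e\le Ce^{-d_u-d_v}$, and $e$ is an isolated edge with probability $\pi_e\chi_e$.

For an unrevealed pair, it follows that $|(D_k)_{uv}|\le p_{uv}\min(1,d_u+d_v)+2p_{uv}^2$. For a revealed edge or a diagonal entry, $|(D_k)_{uv}|=p_{uv}$. Since $\min(1,y)^2\le y^\alpha$,
\[
\|D_k\|_F^2\le\frac{C\varepsilon^\alpha}{n^2}\sum_{u,v}\theta_u^2\theta_v^2(\theta_u^\alpha+\theta_v^\alpha)+Cn^{-c}\le C\varepsilon^\alpha .
\]

For the fluctuations, take any vectors $(\beta_e)$ and let $f$ be the sum of $\beta_e$ over the isolated edges. Switching one pair $g$ changes at most two terms of this sum. The term of $e$ changes with probability $\chi_e$ if $g=e$, with probability at most $2\pi_e\chi_e$ if $g$ meets $e$, and never otherwise. The Efron--Stein inequality gives
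\[
\E\|f-\E f\|^2\le2\sum_{e=uv}\|\beta_e\|^2\,\pi_e\chi_e(1+2d_u+2d_v)\le\frac{C}{\varepsilon n}\sum_e\|\beta_e\|^2 .
\]
The last step holds because $d_ud_v(1+2d_u+2d_v)e^{-d_u-d_v}$ is bounded.

Let $E_{uv}$ be the adjacency matrix of the single edge $uv$. Apply the bound with $\beta_{uv}=\varepsilon^{-1}PE_{uv}P$ and with $\beta_{uv}=\varepsilon^{-1}PE_{uv}x$. The two claims follow from
\[
\|PE_{uv}P\|_F^2\le4P_{uu}P_{vv},\qquad\|PE_{uv}x\|^2\le2P_{uu}x_v^2+2P_{vv}x_u^2,\qquad\sum_uP_{uu}=h.\qedhere
\]
\end{proof}

\begin{lem}\label{reduce}
Let $\eta$ be small enough, and let $\delta$ be small enough given $\eta$ and $\gamma$. Outside an event of probability at most $\gamma/2+o(1)$, the conclusions of Lemma~\ref{init} imply that $\rank(P_T)=2$ and $s(P_T)^2\ge s^2/2$.
\end{lem}

\begin{proof}
Put $\delta_k=\max\{\delta^{(3/2)^k},n^{-3/4}\}$, so that $\delta_k\ge\delta_{k-1}^{3/2}$. We show by induction that $\rank(P_k)\le\delta_kn$ and $s(P_k)^2\ge s^2/2$. Assume this for $P=P_{k-1}$. For small $\eta$, Lemma~\ref{match} gives $\|D_k\|\le\xi/2$.

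\emph{The rank falls.} Since $PMP$ has rank at most two, Weyl's inequalities for singular values give
\begin{equation}\label{rankstep}
\rank(P_k)\le2+4\xi^{-2}\|PN_kP\|_F^2 .
\end{equation}
By Lemma~\ref{match} and Markov's inequality, this exceeds $\delta_kn$ with conditional probability at most $C\varepsilon_k^{-3}\delta_{k-1}^{1/2}$.

\emph{The signal remains.} Let $x_1,x_2$ be orthonormal eigenvectors of $PMP$ spanning the columns of $P[a\ b]$. Their eigenvalues have absolute value at least $|\lambda|s(P)^2\ge2\xi$. The projection $Q=P-P_k$ commutes with $PY_kP$, and $\|QPY_kPx_i\|\le\xi\|Qx_i\|$. Substituting $Y_k=M+D_k+N_k$ yields
\[
2\xi\|Qx_i\|\le\xi\|Qx_i\|+\|D_k\|+\|PN_kx_i\| .
\]
Outside conditional probability $C\varepsilon_k^{-3}\delta_{k-1}^{1/2}$, we have $\|PN_kx_i\|^2\le\delta_{k-1}^{1/2}$ for $i=1,2$. Pythagoras' theorem then gives
\[
s(P_k)^2\ge s(P)^2\bigl(1-\|Qx_1\|^2-\|Qx_2\|^2\bigr)\ge s(P)^2\bigl(1-C\varepsilon_k^\alpha-C\delta_{k-1}^{1/2}\bigr).
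\]

Now $\sum_k\varepsilon_k^\alpha\le C\eta^\alpha$. Also $\limsup_n\sum_{k\le T}8^k\delta_{k-1}^{1/2}$ tends to zero as $\delta\to0$. We may therefore choose $\eta$ and then $\delta$ so that the relative losses sum to at most $1/2$ and the failure probabilities sum to at most $\gamma/2$. This closes the induction.

Since $3\log(3/2)>1$, we have $\delta_{T-1}=n^{-3/4}$ for large $n$. In the last round, $\|PN_TP\|_F^2$ thus has conditional mean at most $C\varepsilon_T^{-3}n^{-1/2}=o(1)$. By \eqref{rankstep}, $\rank(P_T)\le2$ outside probability $o(1)$. Equality holds because $s(P_T)>0$.
\end{proof}

It remains to analyze Steps 5 and 6, on the event that the conclusions of Lemmas~\ref{init} and~\ref{reduce} hold. Since $x^\top Y_{T+1}\one=0$ and $\varepsilon_{T+1}\to0$, Lemma~\ref{match} gives
\[
|x^\top M\one|\le\|D_{T+1}\|\sqrt n+\|P_TN_{T+1}\one\|=o_p(\sqrt n).
\]
We have $\langle b,\one\rangle=o_p(n)$ and $\langle a,\one\rangle\ge\tm p^*n/2=4sn$. Hence $\langle x,a\rangle=o_p(\sqrt n)$. As $P_T$ has rank two, $\langle x,a\rangle^2+\langle x,b\rangle^2\ge s^2n/2$. So $|\langle x,b\rangle|\ge s\sqrt n/2$ outside probability $o(1)$.

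The truncation in Step 5 removes a set $X$ of at most $n/\kappa^2$ coordinates. By the Cauchy--Schwarz and H\"older inequalities,
\[
\bigl|\kappa\langle y,b\rangle-\sqrt n\langle x,b\rangle\bigr|\le\sqrt n\Bigl(\sum_{u\in X}\theta_u^2\Bigr)^{1/2}\le Cn\,\kappa^{-\alpha/(2+\alpha)}.
\]
Fix $\kappa$ so that this is at most $sn/4$. Then $|\langle y,b\rangle|\ge sn/(4\kappa)$.

Let $\sigma'$ be the restriction of $\sigma$ to $V_1$. Then $\langle\sigma',a\rangle=\langle\one,b\rangle=o_p(n)$ and $\langle\sigma',b\rangle=\langle\one,a\rangle\ge4sn$. Apply Lemma~\ref{match} with the projection onto $\sigma'$ and the vector $y$. It gives
\[
|\sigma'^\top Y_{T+2}\,y|\ge\bigl(|\lambda|s^2/\kappa-C\eta^{\alpha/2}\bigr)n-o_p(n).
\]
We require of $\eta$ also that $C\eta^{\alpha/2}\le|\lambda|s^2/(2\kappa)$. Step 6 gives $\sum_v\sigma_v\hat\sigma_v=\eta\,\sigma'^\top Y_{T+2}\,y+O_p(\sqrt n)$. Therefore $\ov(\hat\sigma)\ge\eta|\lambda|s^2/(4\kappa)$ on $\Omega$, outside probability $\gamma/2+o(1)$.

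This proves the bound in (ii). When $\mu$ is not random, only $\delta$ and $R$ depend on $\gamma$, so the overlap does not. Finally, the algorithm consists of breadth-first searches, at most $n$ convex quadratic programs and $O(\log\log n)$ spectral decompositions. \qed

\subsection{Proof of Theorem~\ref{single}}

In \eqref{orbit}, every $q_j$ is a continuous decreasing function of $F_1=x\in[0,F^*]$. By Lemma~\ref{cover}(iii), the set $\{x:\Psi(x)>1\}$ is closed upward. It is relatively open, because $\Psi$ is a supremum of continuous partial sums. It does not contain $0$, where $\Psi=0$. At $x=F^*$ all $q_j$ equal one number $\bar q<1$, so
\[
\Psi(F^*)=\sum_{k\ge1}(1-\bar q)\bar q^{\,k-1}z^k\ge z>1 .
\]
The set is therefore $(x^*,F^*]$ for some $x^*\in[0,F^*)$.

Condition~\ref{c1} gives $\varphi(y)=\nu y(1+O(y^\alpha))$ as $y\to0$. For $0<x<F^*$, the iterates $\varphi^{-j}(x)$ decrease to zero, and they do so geometrically since $\nu>1$. The error factors thus have a convergent product, and
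\begin{equation}\label{H}
H(x)=\lim_{j\to\infty}\nu^j\varphi^{-j}(x)\in(0,\infty).
\end{equation}
Put $H(0)=0$. Since $\varphi'\le\nu$, we have $H(x')-H(x)\ge x'-x$ for $x'>x$. So $H$ is strictly increasing.

For fixed $x\in(0,F^*)$, \eqref{H} gives $F_j\asymp\nu^{-j}$. Hence
\[
1-q_j=\nu^{-1}\E[\theta^2(1-e^{-\theta F_{j+2}})]\asymp\E[\theta^2\min(1,\theta\nu^{-j})]=O(\nu^{-\alpha j}).
\]
In particular $\prod_jq_j>0$. Thus $\Psi(x)$ is finite if and only if
\begin{equation}\label{series}
\E\Bigl[\theta^2\sum_{j\ge0}z^{2j}\min(1,\theta\nu^{-j})\Bigr]<\infty .
\end{equation}
If \eqref{series} fails, then $\Psi=\infty$ on $(0,F^*)$ and $x^*=0$. If it holds, then $\Psi(x)\le z(1+z)\sum_jz^{2j}(1-q_j)$ tends to zero as $x\downarrow0$, by dominated convergence. In that case $x^*>0$.

The inner sum in \eqref{series} diverges if $z^2\ge\nu$. If $1<z^2<\nu$, splitting it at $\nu^j=\theta$ shows that it is of order $\theta^{2\log z/\log\nu}$, uniformly in $\theta\ge\tm$. This proves the criterion. Under the stated power law, $\E\theta^p=\infty$ exactly when $p\ge\tau-1$, which gives the last claim. \qed

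\subsection{Proof of Theorem~\ref{central}}

Put $W=\sum_{i\in I}W_i$. Let $w_k$ be the total weight at distance exactly $k$ from $I$, and let $\bar w_k=w_0+\dots+w_k$. By the von Bahr--Esseen inequality, with probability tending to one,
\[
\Bigl|\frac1n\sum_v\theta_v^2-\nu\Bigr|+\Bigl|\frac1n\sum_v\theta_v^2\sigma_v\Bigr|\le n^{-c}.
\]
Condition on such weights and labels. Let $\E_k$ denote expectation given also the exploration to distance $k$.

Let $y_v$ be the sum of $p_{uv}$ over the vertices $u$ at distance $k$. Then $y_v\le2\theta_vw_k/n$ and $\sum_{v\in[n]}\theta_vy_v=(\nu+O(n^{-c}))w_k$. Undiscovered vertices $v$ join the next sphere independently, with probabilities between $1-e^{-y_v}\ge y_v-y_v^{1+\alpha}$ and $y_v$. Put $\beta=\alpha/(1+\alpha)$. H\"older's inequality gives
\[
\sum_{v\text{ discovered}}\theta_v^2\le\bar w_k^{\,\beta}\Bigl(\sum_v\theta_v^{2+\alpha}\Bigr)^{1-\beta}\le Cn(\bar w_k/n)^\beta .
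\]
Also $\sum_v\theta_vy_v^{1+\alpha}\le Cw_k(w_k/n)^\alpha\le Cw_k(\bar w_k/n)^\beta$. Therefore
\begin{equation}\label{drift}
-Cw_k\bigl(n^{-c}+(\bar w_k/n)^\beta\bigr)\le\E_kw_{k+1}-\nu w_k\le Cn^{-c}w_k .
\end{equation}
The von Bahr--Esseen inequality also gives
\begin{equation}\label{fluct}
\E_k|w_{k+1}-\E_kw_{k+1}|^{1+\alpha}\le4\sum_v\theta_v^{1+\alpha}y_v\le Cw_k .
\end{equation}

By \eqref{drift}, $w_k/(\nu+Cn^{-c})^k$ is a supermartingale. Since $L=O(\log n)$, the maximal inequality shows that $\bar w_k\le\Gamma\nu^k$ for all $k\le L$, outside probability $Cw_0/\Gamma$. The total weight of $\{r_v\ge j\}$ is $\bar w_{L-j}$ for $1\le j\le L$. It follows that the measures $\mu_n$ are tight.

Put $X_k=\nu^{-k}w_k$. By \eqref{drift} and \eqref{fluct},
\[
\E\bigl[|X_{k+1}-X_k|\,\one\{\bar w_k\le\Gamma\nu^k\}\bigr]\le C_\Gamma\bigl(\nu^{-\beta k}+n^{-c}+(\nu^k/n)^\beta\bigr).
\]
The sum of the right side over $h\le k<L-j$ is at most $C'_\Gamma(\nu^{-\beta h}+\nu^{-\beta j})+o(1)$. Moreover, $X_h\to W$ as $n\to\infty$ and then $h\to\infty$. Hence $\max_{h\le k\le L-j}|X_k-W|\to0$ in probability, as $n\to\infty$ and then $h,j\to\infty$. Summing a geometric series, we obtain
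\begin{equation}\label{tail}
\nu^{j-1}\,\frac{\bar w_{L-j}}n\longrightarrow\frac{\Lambda W}{\nu-1}
\end{equation}
in probability, as $n\to\infty$ and then $j\to\infty$.

Take any subsequential limit $(W,\mu)$ in distribution of $(W,\mu_n)$. It has $\mu(\ell=0)=1$. Lemma~\ref{local}(ii) applies along this subsequence, so $\mu$ is determined by $F_1$ through \eqref{orbit}. By \eqref{H} and \eqref{tail},
\[
H(F_1)=\Lambda W/(\nu-1).
\]
As $H$ is strictly increasing, $\mu$ is the same measurable function of $W$ for every subsequence. Thus $\mu_n\to\mu$ in probability, which is Condition~\ref{c2}. By Theorem~\ref{single}, $\cC(q)>1$ if and only if $F_1>x^*$. This is equivalent to $\Lambda W>(\nu-1)H(x^*)=w^*$. \qed

\subsection{Proof of Theorem~\ref{team}}

If $F_1\ge F^*$ there is nothing to prove. Otherwise, let $F'_j$ and $q'_j$ be given by \eqref{orbit} with $F'_1=F_1$. We show by induction on $j\ge1$ that $F_{j+1}\le F'_{j+1}$ and $q_{j-1}\ge q'_{j-1}$.

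Suppose $F_j\le F'_j$. Put $\pi_j=\mu(\ell<j)$ and $x=\varphi^{-1}(F_j)\le F'_{j+1}$. Lemma~\ref{local}(ii) and independence give
\[
\E[\theta e^{-\theta x}]=\E\theta-F_j=\pi_j\,\E[\theta e^{-\theta F_{j+1}}].
\]
Since $\pi_j\le1$, we have $F_{j+1}\le x\le F'_{j+1}$.

The function $g(\theta)=\pi_je^{-\theta F_{j+1}}-e^{-\theta x}$ satisfies $\E[\theta g(\theta)]=0$, and $e^{\theta x}g(\theta)$ is nondecreasing. So there is $\bar\theta$ such that $(\theta-\bar\theta)g(\theta)\ge0$ for all $\theta$. Consequently $\E[\theta^2g(\theta)]=\E[\theta(\theta-\bar\theta)g(\theta)]\ge0$. This gives
\[
\nu q_{j-1}=\pi_j\,\E[\theta^2e^{-\theta F_{j+1}}]\ge\varphi'(x)\ge\varphi'(F'_{j+1})=\nu q'_{j-1},
\]
and completes the induction. By Lemma~\ref{cover}(iii), $\cC(q)>1$ implies $\Psi(F_1)=\cC(q')>1$. Theorem~\ref{single} then gives $F_1>x^*$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
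\item E. Abbe and E. Boix-Adser\`a (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30. Section numbers refer to arXiv:1806.03227.
\item A. D. Barbour and G. Reinert (2013). Approximating the epidemic curve. \emph{Electron. J. Probab.} 18.
\item S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.
\item B. Bollob\'as, S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31.
\item C. Bordenave, M. Lelarge and L. Massouli\'e (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46.
\item A. Chan and T. Li (2023). Fitting low-rank models on egocentrically sampled partial networks. arXiv:2303.11230.
\item A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres (2018). Testing graph clusterability: algorithms and lower bounds. \emph{FOCS}.
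\item A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84.
\item D. Dong and T. McKenzie (2026). Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.
\item W. Evans, C. Kenyon, Y. Peres and L. J. Schulman (2000). Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10.
\item P. J. Fitzsimmons, B. Fristedt and L. A. Shepp (1985). The set of real numbers left uncovered by random covering intervals. \emph{Z. Wahrsch. Verw. Gebiete} 70.
\item L. Gulikers, M. Lelarge and L. Massouli\'e (2017). Non-backtracking spectrum of degree-corrected stochastic block models. \emph{ITCS}. arXiv:1609.02487.
\item L. Gulikers, M. Lelarge and L. Massouli\'e (2018). An impossibility result for reconstruction in the degree-corrected stochastic block model. \emph{Ann. Appl. Probab.} 28. arXiv:1511.00546.
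\item X. Han, Y. X. R. Wang, Q. Yang and X. Tong (2024). Individual-centered partial information in social networks. \emph{J. Mach. Learn. Res.} 25. arXiv:2010.00729.
\item R. van der Hofstad (2024). \emph{Random Graphs and Complex Networks}, Volume 2. Cambridge University Press.
\item V. Kanade, E. Mossel and T. Schramm (2016). Global and local information in clustering labeled block models. \emph{IEEE Trans. Inform. Theory} 62.
\item B. Karrer and M. E. J. Newman (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.
\item C. Ke and J. Honorio (2021). Federated myopic community detection with one-shot communication. arXiv:2106.07255.
\item R. Lyons (1992). Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20.
\item T. Martin, X. Zhang and M. E. J. Newman (2014). Localization and centrality in networks. \emph{Phys. Rev. E} 90.
\item L. Massouli\'e (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
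\item F. McSherry (2001). Spectral partitioning of random graphs. \emph{FOCS}.
\item E. Mossel, J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
\item E. Mossel, J. Neeman and A. Sly (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38.
\item L. Stephan and L. Massouli\'e (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. \emph{Math. Stat. Learn.} 5.
\item L. Wang, X. Han, Y. Wu and Y. X. R. Wang (2025). Local information for global network estimation in latent space models. arXiv:2502.16504.
\item S.-Y. Yun and A. Prouti\`ere (2014). Community detection via random and adaptive sampling. \emph{COLT}.
\end{list}

\end{document}
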